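# Deep ReLU attention prefers an ill-conditioned preconditioner for in-context learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Cheng, Daneshmand and Sra proved that gradient descent weights are optimal for one layer of ReLU attention on isotropic linear regression, as they are for linear attention. They asked how nonlinear attention affects their multi-layer results. We show that the two models separate with depth. With $n$ examples and $L$ layers, the inverse-covariance preconditioner has loss $\Theta(n^{-L})$ under linear attention. Under ReLU attention its loss is $\Omega(1/n)$ at every depth, for all stepsizes.

We then determine the best loss of any fixed symmetric preconditioner. For $L\ge72$ it is $n^{-\kappa_L+o(1)}$, where $\kappa_L\sim\sqrt{L/2}$ is an explicit rational number. For $L\ge 84$, this rate requires a condition number polynomial in $n$, even on isotropic data. Eight layers already reach $n^{-2+o(1)}$ in every dimension. Hence the known stationary points of sparse ReLU transformers are not global minima for $L\ge8$ and large $n$.

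## 1 Introduction

Transformers trained on random linear regression prompts behave like iterative solvers (Garg et al., 2022; von Oswald et al., 2023). Ahn et al. (2023) explained this through the training objective. For one linear attention layer, its global minimizer takes a step of preconditioned gradient descent. For many layers, the weights that precondition every step by the inverse covariance $\Sigma^{-1}$ include points of arbitrarily small gradient, and experiments suggest that these are globally optimal.

Their last theorem concerns ReLU attention. For one layer and isotropic data, the optimal weights are those of linear attention up to a scalar. It is natural to expect that deep ReLU attention should also use $\Sigma^{-1}$. We ask: *which preconditioner is best for deep ReLU attention, and how small a loss can it reach?*

***Summary of our main results.*** We fix the dimension $d\ge2$ and the depth $L$, and let the number $n$ of examples grow. All weights may depend on $n$.

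▶ With the preconditioner $\Sigma^{-1}$, or any symmetric one that is well conditioned relative to it, no depth improves on the $1/n$ rate of one layer (Theorem 1).

▶ Our main result is the exact exponent for the best fixed symmetric preconditioner when $L\ge72$ (Theorem 2). In particular, $2k^2$ layers have optimal loss $n^{-k+o(1)}$ for $k\geq 6$. Linear attention reaches this rate with $k$ layers.

▶ If the attention matrix may change between layers, the optimal exponent is linear in $L$ for fixed $d$ (Theorem 3). The square root is therefore the cost of keeping one preconditioner.

### 1.1 Related works

The closest work is that of Cheng, Chen and Sra (2024). They interpret nonlinear attention as functional gradient descent and extend the stationarity theorems of Ahn et al. to activations that include ReLU. These theorems do not decide global optimality. We show that their sparse stationary family misses the optimum by a polynomial factor.

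Gatmiry et al. (2024b) prove depth lower bounds for linear and ReLU attention on worst-case prompts with a given condition number. Their bounds are the same for both activations. We borrow their observation that rescaling the examples makes the output of sparse ReLU attention a polynomial in the scale. Bai et al. (2023) implement gradient descent with several ReLU heads. Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, two heads reproduce linear attention, so our results are specific to the single-head model of Ahn et al.

For linear attention, the one-layer optimum was also found by Zhang et al. (2024) and Mahankali et al. (2024). Gatmiry et al. (2024a) show that the optimal preconditioner of a looped linear transformer is close to $\Sigma^{-1}$ for long prompts. We know of no earlier work that determines the rate in $n$ for multi-layer single-head ReLU attention.

## 2 Setting: ReLU transformers over random linear regression

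***Data distribution.*** The covariates $x_1,\dots,x_n$ and the query $x=x_{n+1}$ are independent $\mathcal N(0,\Sigma)$ vectors. Independently, $w_\star\sim\mathcal N(0,\Sigma^{-1})$. The input is
$$Z_0=\begin{bmatrix}x_1&\cdots&x_n&x\\ w_\star^\top x_1&\cdots&w_\star^\top x_n&0\end{bmatrix}.$$

***Architecture.*** Let $\sigma(t)=\max(t,0)$, applied entrywise, and let $M=\operatorname{diag}(I_n,0)$. For $\ell=1,\dots,L$,
$$Z_\ell=Z_{\ell-1}+\tfrac1nP_\ell Z_{\ell-1}M\,\sigma(Z_{\ell-1}^\top Q_\ell Z_{\ell-1}),\qquad 
P_\ell=\begin{bmatrix}0&0\\0&-2\eta_\ell\end{bmatrix},\quad Q_\ell=\begin{bmatrix}A_\ell&0\\0&0\end{bmatrix}.\tag{1}$$
This is the sparse parameterization of Ahn et al., with a stepsize $\eta_\ell\in\mathbb R$. ReLU does not allow the sign of $\eta_\ell$ to be absorbed into $A_\ell$, so we keep it as a parameter, as Cheng et al. do. The in-context loss is
$$f=\mathbb E\big[([Z_L]_{d+1,n+1}+w_\star^\top x)^2\big].$$

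Whitening the data replaces $A_\ell$ by $\Sigma^{1/2}A_\ell\Sigma^{1/2}$. **We therefore take $\Sigma=I$ from now on**, so that the preconditioner $\Sigma^{-1}$ becomes $I$.

***The forward pass.*** Write $h_j(x)=x[j]$ for the $j$-th coordinate, and define
$$(T_Ag)(x)=\frac2n\sum_{i=1}^n\sigma(x_i^\top Ax)\,g(x_i),\qquad R=(I-\eta_LT_{A_L})\cdots(I-\eta_1T_{A_1}).$$
Put $r_0(x)=w_\star^\top x$ and $r_\ell=(I-\eta_\ell T_{A_\ell})r_{\ell-1}$. By induction, the last row of $Z_\ell$ is $(r_\ell(x_1),\dots,r_\ell(x_n),r_\ell(x)-r_0(x))$. Averaging over $w_\star$ gives
$$f=\sum_{j=1}^d\mathbb E\big[(Rh_j)(x)^2\big].\tag{2}$$
With $K_\ell(y,x)=2\eta_\ell\,\sigma(y^\top A_\ell x)$, expanding the product gives
$$(Rh)(x)=h(x)+\sum_{m=1}^L\Big(\frac{-1}n\Big)^m\sum_{\ell_1<\dots<\ell_m}\ \sum_{i_1,\dots,i_m\le n}h(x_{i_1})K_{\ell_1}(x_{i_1},x_{i_2})\cdots K_{\ell_m}(x_{i_m},x).\tag{3}$$

Linear attention replaces $2\sigma(t)=t+|t|$ by $t$. There, $A_\ell=I$ and $\eta_\ell=1$ give $f=\mathbb E\|(I-\frac1n\sum_ix_ix_i^\top)^L\|_F^2=\Theta(n^{-L})$.

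***Notation.*** For a nonzero symmetric $A$ with eigenvalues $|\alpha_1|\ge|\alpha_2|\ge\cdots$, let $\chi(A)=|\alpha_1|/|\alpha_2|$. This ratio is at most the condition number of $A$. Positive constants $c,C$ may depend on $d$, $L$ and other fixed parameters, but never on $n$ or the weights. All bounds are for $n$ above a threshold with the same dependence.

| Result | Attention matrices | Optimal loss |
|---|---|---|
| Theorem 1 | $A_\ell=a_\ell I$ | $\Theta(1/n)$ |
| Theorem 2 | $A_\ell=A$, any symmetric $A$ | $n^{-\kappa_L+o(1)}$ for $L\ge72$ |
| Theorem 3 | arbitrary $A_\ell$ | between $cn^{-L}$ and $Cn^{-\lfloor L/(3d-1)\rfloor}$ |

*Table 1: Our results for ReLU attention. Stepsizes are unrestricted in every row.*

## 3 Well-conditioned preconditioners keep the single-layer rate

**Theorem 1 (A floor at every depth).** *Fix $\chi_0\ge1$. Let $A$ be symmetric with $\chi(A)\le\chi_0$, and let $A_\ell=a_\ell A$. Then $f\ge c/n$ for all real $a_1,\dots,a_L$ and $\eta_1,\dots,\eta_L$.*

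The proof is in Appendix A. For $A=I$, one layer attains this order, because $T_Ih_j$ is an average of $n$ independent terms with mean $h_j$.

The obstruction comes from the term $|t|$ in $2\sigma(t)$. It has no effect on linear functions in expectation. However, it adds sampling noise along infinitely many eigenspaces of the kernel $|y^\top Ax|$, and finitely many stepsizes cannot cancel all of them.

## 4 The optimal fixed preconditioner

Let $f^\star_L(n)$ be the infimum of $f$ over all real stepsizes and all symmetric $A$, with $A_1=\dots=A_L=A$. Define
$$\kappa_L=\max_{k\in\{0,\dots,L\}}\ \min\Big\{k,\ \frac{L+k}{2k+1}\Big\}.\tag{4}$$
Then $\lfloor\sqrt{L/2}\rfloor\le\kappa_L\le\sqrt{L/2}$. For example, $\kappa_8=2$, $\kappa_{72}=6$ and $\kappa_{90}=97/15$.

**Theorem 2 (The exact exponent).** *Let $d\ge2$.*

*(a) Let $L\ge8$, let $k$ attain the maximum in (4), and put $\chi=n^{\kappa_L-1}$. The weights*
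$$A=\operatorname{diag}(\chi,1,\dots,1),\qquad \eta_1=\dots=\eta_k=1,\qquad\eta_{k+1}=\dots=\eta_L=1/\chi$$
*have loss $f\le n^{-\kappa_L+o(1)}$.*

*(b) For every $L$, we have $f_L^\star(n)\ge n^{-\max\{\kappa_L,6\}-o(1)}$. Consequently,*
$$f_L^\star(n)=n^{-\kappa_L+o(1)}\qquad\text{for all }L\ge72.$$

*(c) For $L\ge84$, every sequence of fixed symmetric preconditioners that attains this rate satisfies $\chi(A)\ge n^{\kappa_L-1-o(1)}$.*

Together with Theorem 1, part (a) gives the following.

**Corollary.** *For $L\ge8$, every ReLU transformer (1) with all $A_\ell$ proportional to $\Sigma^{-1}$ has loss at least $n^{\kappa_L-1-o(1)}$ times the infimum over (1).*

Theorem 2 is proved in Appendix B. Here is the intuition. When $\chi$ is large, the sign of $x_i^\top Ax$ is usually that of $x_i[1]x[1]$. ReLU attention then splits the prompt into two half-spaces and acts as linear attention on each. Each half is a noiseless regression problem with the same solution.

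Three errors remain:

- The half-space description fails on a slab of width about $1/\chi$. This costs $1/(n\chi)$.
- The $k$ long steps leave a loss of $n^{-k}$ in the ordinary directions.
- The long steps amplify the stretched direction by $\chi^k$. The $L-k$ short steps reduce the resulting loss to $\chi^{2k}n^{-(L-k)}$.

Balancing these terms gives (4). The lower bound shows that, for losses below $n^{-6}$, no choice of weights avoids any of the three.

## 5 Beyond a fixed preconditioner

**Theorem 3 (Arbitrary attention matrices).** *Over all $A_\ell\in\mathbb R^{d\times d}$ and $\eta_\ell\in\mathbb R$,*
$$c\,n^{-L}\le\inf f\le C\,n^{-\lfloor L/(3d-1)\rfloor}.$$
*The upper bound is attained by rank-one matrices and stepsizes that do not depend on $n$.*

The proof is in Appendix C. Rank-one matrices confine the noise to a finite-dimensional space, where it can be removed one coordinate at a time. This construction overtakes Theorem 2(a) at depths of order $d^2$.

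## 6 Discussion

The agreement between linear and ReLU attention at one layer does not extend to deep networks. With a fixed preconditioner, the best ReLU network singles out an arbitrary direction in isotropic data and spends most of its layers correcting for that choice. Two directions remain open.

**Shallow networks and general weights.** We do not determine the exponent of $f_L^\star$ for $2\le L<72$. Theorem 2(b) covers neither nonsymmetric $A$ nor layers that alternate between $A$ and $-A$. The bounds in Theorem 3 differ by a factor of order $d$ in the exponent.

**Training.** Our results describe the loss for large $n$. We do not claim that gradient-based training finds these weights, or that they help at small prompt lengths.

# Appendix

For a polynomial $U$, we write $\|U\|$ for the Euclidean norm of its coefficients. For a matrix, $\|\cdot\|$ is the operator norm. We put $\lambda=\log n$ and $u_i=x_i[1]$. Two elementary facts about polynomials, Lemmas 3 and 4, are proved in Appendix D.

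## A Proof of Theorem 1

After a rotation and a rescaling, $A$ is diagonal with $\alpha_1=1$ and $1/\chi_0\le|\alpha_2|\le1$. These matrices form a compact set. Put $t_\ell=\eta_\ell a_\ell$ and $s_\ell=\eta_\ell|a_\ell|$, so that
$$K_\ell(y,x)=t_\ell\,y^\top Ax+s_\ell|y^\top Ax|,\qquad t_\ell=\pm s_\ell.$$
Let $g=(Rh_1)(x)$ and $W=\prod_\ell(1+|s_\ell|)$.

Each product in (3) has $L^2$ norm at most $C|s_{\ell_1}\cdots s_{\ell_m}|$. Hence $\|g-h_1\|_{L^2}\le C(W-1)$. If $\max_\ell|s_\ell|$ is below a small constant $c_0$, then $f\ge1/4$. We therefore assume $\max_\ell|s_\ell|\ge c_0$.

***1. Projecting onto one example.*** Let
$$\psi(y,x)=n\big(\mathbb E[g\mid x_1=y,x]-\mathbb E[g\mid x]\big).$$
The functions $\psi(x_i,x)/n$ are mutually orthogonal projections of $g$. Thus $f\ge\|\psi\|_{L^2}^2/n$.

Only tuples in (3) that contain the index $1$ contribute to $\psi$. Of these, $O(n^{m-2})$ have a repeated index. For each position of the index $1$, there are $n^{m-1}(1+O(1/n))$ tuples with distinct indices.

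Let $\bar T_\ell$ be the integral operator with kernel $K_\ell$ under the Gaussian measure. Let $\bar R_{<\ell}$ and $\bar R_{>\ell}$ be the ordered products of $I-\bar T_j$ over $j<\ell$ and $j>\ell$. The counts above give
$$\psi(y,\cdot)=-\sum_\ell\bar R_{>\ell}\Big[(\bar R_{<\ell}h_1)(y)\,K_\ell(y,\cdot)-\bar T_\ell\bar R_{<\ell}h_1\Big]+O_{L^2}(W/n).$$

***2. Taking the even part.*** Let $\Gamma$ be the integral operator with kernel $\gamma(y,x)=|y^\top Ax|$. Each $\bar T_\ell$ preserves parity, acts as $s_\ell\Gamma$ on even functions, and maps $h_1$ to $t_\ell h_1$. So the part of $\psi$ that is even in $x$ equals
$$-h_1(y)\,\big[p(\Gamma)\gamma(y,\cdot)\big](x)+O_{L^2}(W/n),\qquad p(z)=\sum_\ell s_\ell\prod_{j<\ell}(1-t_j)\prod_{j>\ell}(1-s_jz).$$

The operator $\Gamma$ is self-adjoint and Hilbert–Schmidt. It has infinite rank, because $\operatorname{rank}A\ge2$ and the functions $|v^\top x|$ with pairwise nonparallel $v$ are linearly independent. It therefore has infinitely many distinct nonzero eigenvalues, and $p(\Gamma)\Gamma\neq0$ for every nonzero polynomial $p$.

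The $L^2$ norm of the main term is thus positive for $p\ne0$. It is also continuous in $(A,p)$. By compactness, it is at least $c\|p\|$.

***3. Bounding the polynomial from below.*** Put $s_j'=s_j/(1+|s_j|)$ and $t_j'=t_j/(1+|s_j|)$. Then
$$\frac{p(z)}W=\sum_\ell s'_\ell\prod_{j<\ell}(1-|s_j'|-t'_j)\prod_{j>\ell}(1-|s_j'|-s'_jz).$$
Consider the right side on the compact set where $s'\in[-1,1]^L$, $t'_j=\pm s_j'$ and $\max_j|s_j'|\ge c_0/(1+c_0)$. If exactly $m$ of the $s_j'$ are nonzero, the coefficient of $z^{m-1}$ is their product, up to sign. So the polynomial never vanishes on this set, and $\|p\|\ge cW$.

It follows that $\|\psi\|_{L^2}\ge(c-C/n)W\ge c/2$. ∎

## B Proof of Theorem 2

With a fixed preconditioner, $R=\rho(T_A)$, where $\rho(z)=\prod_\ell(1-\eta_\ell z)$.

### B.1 The upper bound

Here $\rho(z)=(1-z)^k(1-z/\chi)^{L-k}$ and $n\le\chi\le n^L$. Fix a small $\delta>0$ and a number $p\in(0,1)$, and put $\epsilon=n^{-1/2+\delta}$.

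***1. Removing the mask.*** Let $X$ have rows $x_1^\top,\dots,x_{n+1}^\top$, and let $S=\frac2n\sigma(XAX^\top)$. This matrix is symmetric. Write $x_{n+1}=r\theta$, where $r=\|x_{n+1}\|$ is independent of $\theta$.

Expand $[\rho(S)X]_{n+1,j}$ as in (3). Each summation index equal to $n+1$ contributes a factor $r^2$. The entry therefore equals $rU(r^2)$, where $U$ has degree at most $L$ and coefficients independent of $r$. Moreover, $rU(0)=(Rh_j)(x)$.

All norms on polynomials of degree at most $L$ are equivalent, so $\mathbb E_r[r^2U(0)^2]\le C\,\mathbb E_r[r^2U(r^2)^2]$. Exchangeability of the rows now gives
$$f\le\frac Cn\,\mathbb E\|\rho(S)X\|_F^2.\tag{5}$$

***2. Splitting into half-spaces.*** Let $X_\pm$ keep the rows of $X$ with $\pm u_i>0$ and replace the others by zero. Define
$$H_\pm=\tfrac2nX_\pm^\top X_\pm,\qquad S_0=\tfrac2n\big(X_+AX_+^\top+X_-AX_-^\top\big),\qquad D=S-S_0.$$
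Then $D_{ij}=\frac2ne(x_i,x_j)$, where
$$e(x_i,x_j)=\sigma(x_i^\top Ax_j)-x_i^\top Ax_j\,\mathbf 1[u_iu_j>0].$$
Almost surely, $e(x_i,x_i)=0$ and $e(x_i,-x_j)=e(x_i,x_j)$. Writing $x_i^\top Ax_j=\chi u_iu_j+t_{ij}$, we also have
$$|e(x_i,x_j)|\le|t_{ij}|\,\mathbf 1\big[\chi|u_iu_j|\le|t_{ij}|\big].\tag{6}$$

Bound the indicator by $(|t_{ij}|/(\chi|u_iu_j|))^p$ and use $\mathbb E|u_i|^{-p}<\infty$. For $i\ne j$, this gives $\mathbb E[e(x_i,x_j)^2(1+\|x_j\|^2)]\le C\chi^{-p}$. Given $x_i$, the vectors $e(x_i,x_j)x_j$ for $j\ne i$ are independent, and they have mean zero because $e$ is even. Therefore
$$\mathbb E\|D\|_F^2\le C\chi^{-p},\qquad \mathbb E\|DX\|_F^2\le C\chi^{-p}.\tag{7}$$

***3. A good event.*** Let $N(a)=\#\{i:|u_i|\le a\}$. Let $\mathcal G$ be the event that
$$\max_i\|x_i\|\le\lambda,\qquad\|H_\pm-I\|\le\epsilon,\qquad N(a)\le\lambda^2(1+na)\ \text{ for all }a>0.$$
Its complement has probability smaller than every power of $n$. For the three conditions, this follows respectively from Gaussian tails, Bernstein's inequality, and Chernoff's bound at dyadic values of $a$. The fourth moment of $\|\rho(S)X\|_F$ is at most polynomial in $n$. By Cauchy–Schwarz, the complement contributes $O(n^{-L})$ to (5).

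On $\mathcal G$, inequality (6) gives $|D_{ij}|\le2\lambda^2/n$, and $D_{ij}=0$ unless $|u_iu_j|\le\lambda^2/n$. At most $2\lambda^2(n+1)$ such pairs have $|u_i|\le1/n$. For $1/n\le a\le\lambda$, the number with $a<|u_i|\le2a$ is at most
$$N(2a)\,N\big(\lambda^2/(na)\big)\le6\lambda^6n.$$
Summing over $O(\lambda)$ dyadic ranges gives $\|D\|_F^2\le C\lambda^{11}/n\le\epsilon^2$.

***4. The spectrum on the good event.*** The nonzero eigenvalues of $S_0$ are those of the two matrices $A^{1/2}H_\pm A^{1/2}$. Both lie between $(1-\epsilon)A$ and $(1+\epsilon)A$. By Weyl's inequality, each eigenvalue $z$ of $S$ belongs to one of three groups:

- $|z-\chi|\le2\epsilon\chi$, where $|\rho(z)|\le C\chi^k\epsilon^{L-k}$;
- $|z-1|\le2\epsilon$, where $|\rho(z)|\le C\epsilon^k$;
- $|z|\le\|D\|$, where $|\rho(z)|\le C$.

Let $\Pi$ be the spectral projection onto the third group, so $\|\Pi S\|\le\|D\|$. Put $B_\pm=(AH_\pm)^{-1}$. Then $\|B_\pm-A^{-1}\|\le2\epsilon$, $\|A^{-1}\|=1$ and $\|X_\pm\|\le\sqrt n$.

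Since $S_0X_\pm=X_\pm AH_\pm$, we have $X_\pm=(S-D)X_\pm B_\pm$. This first gives $\|\Pi X_\pm\|\le C\sqrt n\|D\|$. Using the identity again,
$$\Pi X=\sum_\pm(\Pi S)(\Pi X_\pm)B_\pm-\Pi DXA^{-1}-\sum_\pm\Pi DX_\pm(B_\pm-A^{-1}).$$
Hence $\|\Pi X\|\le\|DX\|+C\epsilon\sqrt n\,\|D\|$.

***5. Combining the estimates.*** From (5), (7) and Step 4,
$$f\le C\big(\epsilon^{2k}+\chi^{2k}\epsilon^{2(L-k)}+\epsilon^2\chi^{-p}+n^{-L}\big).$$
As $\delta\to0$ and $p\to1$, the decay exponents of the first three terms tend to $k$, $L+k-2k\kappa_L$ and $\kappa_L$. Each is at least $\kappa_L$ by the choice of $k$. This proves (a). ∎

### B.2 The cost of the ReLU kink

For the lower bound, rotate so that $A$ is diagonal. If some $\alpha_j=0$, then $Rh_j-h_j$ does not depend on $x[j]$, so $f\ge1$. Otherwise, rescale $A$ and the stepsizes so that
$$|\alpha_1|=\chi,\qquad|\alpha_2|=1,\qquad|\alpha_m|\le1\quad(m\ge2).$$

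**Lemma 1.** *For every fixed $\delta>0$, all $\chi\ge1$ and all stepsizes,*
$$f\ge n^{-\delta}\min\Big\{\frac1{n\chi},\ \frac{\chi^2}{n^6}\Big\}.$$

**Proof.** We may assume $f\le1/8$. Write $\rho(z)=1+zq(z)$ and $b_i=(q(T_A)h_2)(x_i)$. Then
$$g:=(Rh_2)(x)=x[2]+\frac2n\sum_{i=1}^nb_i\,\sigma(x_i^\top Ax),$$
and the $b_i$ do not depend on the query. Let $\mathcal B$ be the event $\max_{i\le n}\|x_i\|\le\lambda$.

***1. The coefficients are large.*** Averaging over the query gives
$$\mathbb E_x\big[g\,x[2]\big]=1+\frac{\alpha_2}n\sum_ib_ix_i[2].$$
This quantity has second moment at most $f\le 1/8$. Its absolute value is thus at most $1/2$ with probability at least $1/2$. So with probability at least $1/2-o(1)$,
$$\mathcal B\text{ holds and }\sum_i|b_i|\ge\frac n{2\lambda}.\tag{8}$$

***2. The loss controls the influence of each example.*** Let $V_i$ be the expected conditional variance of $g$ given all variables except $x_i[2]$. By (3), $g$ is a sum of terms that each involve at most $L$ examples. Given $x$, its orthogonal decomposition $g=\sum_Jg_J$ over sets of examples (Efron and Stein, 1981) therefore has only terms with $|J|\le L$. Since $V_i\le\sum_{J\ni i}\mathbb Eg_J^2$,
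$$\sum_iV_i\le Lf.\tag{9}$$

***3. Each kink creates variance.*** Define
$$v_i=\Big(\sum_{m\ne2}\alpha_m^2x_i[m]^2\Big)^{1/2},\qquad\mu_i=\min_{j\le n}|x_i^\top Ax_j|,\qquad\omega_i=\min(1,v_i)\min(1,\mu_i).$$
The minimum defining $\mu_i$ includes $j=i$. We claim that
$$V_i\ge\frac c{n^2\chi\lambda^8}\,\mathbb E\big[\mathbf 1_{\mathcal B}\,\omega_i^3b_i^2\big].\tag{10}$$

Freeze all coordinates of the examples except $s=x_i[2]$. It suffices to consider frozen values with $v_i\le\chi\lambda$, as this holds on $\mathcal B$. Cut the $s$-axis at the multiples of $1/\lambda$ and at the zeros of $s\mapsto x_i^\top Ax_j$ for $j\le n$.

On each resulting interval $J$, every $b_j$ is a polynomial in $s$ of degree at most $2L-1$. So on $J$,
$$g=U(s)+\frac{|x[2]|}n\,b_i(s)\,|s-t|,\qquad t=-\frac{\sum_{m\ne2}\alpha_mx_i[m]x[m]}{\alpha_2\,x[2]},$$
where $U$ is a polynomial of degree at most $2L$ that depends on the query.

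Suppose $J$ meets $[-\lambda,\lambda]$. The standard normal density $\varphi$ then varies by a bounded factor on $J$. Apply Lemma 4, absorbing the conditional mean of $g$ into $U$. After averaging over the query, $J$ contributes at least
$$\frac c{n^2}\,|J|^2\ \mathbb E_x\big[x[2]^2\,\mathbf 1[t\in J']\big]\int_Jb_i(s)^2\varphi(s)\,ds$$
to the variance, where $J'$ is the middle third of $J$.

The numerator of $t$ is $\mathcal N(0,v_i^2)$ and is independent of $x[2]$. A Gaussian integral gives
$$\mathbb E_x\big[x[2]^2\,\mathbf 1[t\in J']\big]=\int_{J'}\frac{2v_i^3}{\pi(v_i^2+t^2)^2}\,dt\ \ge\ \frac{c\,|J|\min(1,v_i)^3}{\chi\lambda^5}.$$

On $\mathcal B$, moving $s$ by less than $\Delta=\min(1,\mu_i)/(3\lambda)$ changes every $x_i^\top Ax_j$ by less than $\mu_i$. The interval $(s-\Delta,s+\Delta)$ therefore contains no zero of these functions, and it contains at most one multiple of $1/\lambda$. So the interval $J$ containing $s$ has length at least $\Delta$. Summing over $J$ and averaging over the frozen coordinates proves (10).

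***4. The factors $\omega_i$ are not too small.*** We have
$$\omega_i^{-3}\le(1+v_i^{-3})\Big(1+\sum_j|x_i^\top Ax_j|^{-3}\Big).$$
Hence $\sum_i\omega_i^{-3}\le n+\sum_YY^{-3}$, where $Y$ ranges over the variables $v_i$, $|x_i^\top Ax_j|$ and $v_i|x_i^\top Ax_j|$.

Fix $p\in(0,1)$. For independent standard normals $\zeta,\zeta'$, the moments
$$\mathbb E|\zeta|^{-p},\qquad\sup_{a\in\mathbb R}\mathbb E|\zeta\zeta'+a|^{-p},\qquad\sup_{a\in\mathbb R}\mathbb E|\zeta^2+a|^{-p/2}$$
are finite. We apply them as follows:

- For $v_i$, use $v_i\ge\chi|u_i|$.
- For $|x_i^\top Ax_j|$, integrate over the first coordinates.
- For $v_i|x_i^\top Ax_j|$, integrate over the second coordinates, on which $v_i$ does not depend. Then use $v_i\ge\chi|u_i|$.

The $2n$ variables with $j=i$ satisfy $\mathbb EY^{-p/2}\le C\chi^{-p/2}$. The other $O(n^2)$ variables satisfy $\mathbb EY^{-p}\le C\chi^{-p}$. Apply Markov's inequality to each group, and use $\sum Y^{-3}\le(\sum Y^{-a})^{3/a}$ with $a=p/2$ or $a=p$. With probability at least $0.9$,
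$$\sum_i\omega_i^{-3}\le n+Cn^{6/p}\chi^{-3}.\tag{11}$$

***5. Combining the estimates.*** Events (8) and (11) hold together with probability at least $1/4$. By Cauchy–Schwarz, $\sum_i\omega_i^3b_i^2\ge(\sum_i|b_i|)^2/\sum_i\omega_i^{-3}$. Now (9) and (10) give
$$f\ge\frac{c}{\lambda^{10}\,\big(n\chi+n^{6/p}\chi^{-2}\big)}.$$
Taking $p$ close to $1$ proves the lemma. ∎

### B.3 The cost of ill-conditioning

**Lemma 2.** *Use the normalization of Section B.2, and suppose $\chi\ge n^3$. Let $k$ be the number of layers with $|\eta_\ell|>1/2$. Then*
$$f\ge c\,n^{-k}\qquad\text{and}\qquad f\ge c\,\chi^{2k}n^{-(L-k)}.$$

**Proof.**

***1. Exact linearity on two cones.*** Let $\mathcal C_\pm=\{y:\pm y[1]>n^{-3/2}\|y\|\}$. Let $\mathcal G_n$ be the event that all $n$ examples lie in $\mathcal C_+\cup\mathcal C_-$. It has probability $1-O(n^{-1/2})$.

For $y,y'$ in this union, $y^\top Ay'$ has the sign of $\alpha_1y[1]y'[1]$. Put
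$$H_\pm=\frac2n\sum_{i\le n,\ \pm u_i>0}x_ix_i^\top.$$
On $\mathcal G_n$, the operator $T_A$ preserves the functions that are linear on each cone. It maps their coefficient vectors $(w_+,w_-)$ to
$$(AH_+w_+,\,AH_-w_-)\ \text{ if }\alpha_1>0,\qquad(AH_-w_-,\,AH_+w_+)\ \text{ if }\alpha_1<0.$$

Consequently, on $\mathcal G_n$ and for $x\in\mathcal C_+$, we have $(Rh_j)(x)=F_j(H_+,H_-)^\top x$. Here $F_j$ is a vector of polynomials of degree at most $L$. For either sign of $\alpha_1$,
$$F_j(\tau I,\tau I)=\rho(\tau\alpha_j)\,\mathbf e_j.$$
Integrating over $x\in\mathcal C_+$ gives $f\ge c\,\mathbb E[\mathbf 1_{\mathcal G_n}\|F_j(H_+,H_-)\|^2]$.

***2. Fluctuations of the Gram matrices.*** Put $\epsilon=n^{-1/2}$. By the central limit theorem, $\xi_n=(H_+-I,H_--I)/\epsilon$ converges in law to a Gaussian on pairs of symmetric matrices. The limit is nondegenerate: a function that equals a quadratic form on each half-space is almost surely constant only if both forms vanish.

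Neither $\xi_n$ nor $\mathcal G_n$ depends on the weights. Apply Lemma 3 to the $j$-th coordinate of $F_j$, viewed as a polynomial in $\xi_n$. Then restrict this polynomial to the line $(zI,zI)$. We obtain
$$\sqrt f\ \ge\ c\,\big\|z\mapsto\rho(\alpha_j(1+\epsilon z))\big\|\ \ge\ c\prod_\ell\phi(\eta_\ell\alpha_j),\qquad\phi(y)=|1-y|+\epsilon|y|.$$
The last inequality holds by compactness, since a product of $L$ affine polynomials of unit norm is never zero.

***3. Counting the steps.*** We always have $\phi(y)\ge\epsilon$. For $j=2$, the $L-k$ layers with $|\eta_\ell|\le1/2$ have $\phi\ge1/2$. This gives $\sqrt f\ge c\epsilon^k$. For $j=1$, the other $k$ layers have $\phi\ge\chi/4$. This gives $\sqrt f\ge c\chi^k\epsilon^{L-k}$. ∎

### B.4 Proof of parts (b) and (c)

If $\chi\le n^3$, Lemma 1 gives $f\ge n^{-6-\delta}$.

If $\chi\ge n^3$, it gives $f\ge n^{-1-\delta}/\chi$. Raise this bound to the power $2k$ and multiply by the second bound of Lemma 2. The powers of $\chi$ cancel:
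$$f^{2k+1}\ge c\,n^{-(L+k)-2k\delta}.$$
Together with $f\ge cn^{-k}$, this yields
$$f\ge c\,n^{-\min\{k,\,(L+k)/(2k+1)\}-\delta}\ge c\,n^{-\kappa_L-\delta}.$$
Since $\delta$ is arbitrary and $\kappa_L\ge6$ for $L\ge72$, part (b) follows.

For $L\ge84$, taking $k=7$ in (4) shows that $\kappa_L>6$. Suppose $f\le n^{-\kappa_L+o(1)}$. The term $\chi^2/n^6$ in Lemma 1 is at least $n^{-6}$, so we must have $1/(n\chi)\le n^{-\kappa_L+o(1)}$. This is (c). ∎

## C Proof of Theorem 3

***1. Lower bound.*** Let $\tau=\frac1{nd}\sum_{i\le n}\|x_i\|^2$. It is independent of the query and of the normalized examples $(x_i/\sqrt\tau)_{i\le n}$. Condition on these. By (3), $(Rh_1)(x)$ is then a polynomial in $\tau$ of degree at most $L$, with value $x[1]$ at $\tau=0$.

Write it as $U(\xi_n)$ with $\xi_n=\sqrt n(\tau-1)$. Then $|x[1]|=|U(-\sqrt n)|\le Cn^{L/2}\|U\|$. Lemma 3 gives $f\ge cn^{-L}$.

***2. Upper bound.*** A layer with $A_\ell=v\mathbf e_j^\top$ preserves the $2d$-dimensional space of functions
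$$\sum_{m=1}^d\big(a_mx[m]+b_m|x[m]|\big).$$
Its matrix on this space differs from its mean by $O(n^{-1/2})$ in every $L^p$ norm with $p<\infty$. The mean matrix changes only two coefficients:
$$a_j\leftarrow a_j-\eta\,v^\top a,\qquad b_j\leftarrow b_j-\eta\sum_mb_m\,\mathbb E\big|(v^\top x)\,x[m]\big|.$$
For $v=\mathbf e_j$, the last sum is $(1-\frac2\pi)b_j+\frac2\pi\sum_mb_m$. For $v=(1,\dots,1)$, it is $\beta\sum_mb_m$ with a constant $\beta>0$.

We use three types of layers, described by their mean action.

- Layer $\mathsf S$ has $v=(1,\dots,1)$, $j=d$ and $\eta=1/\beta$. It adjusts $b_d$ so that $\sum_mb_m=0$.
- Layer $\mathsf B_j$ has $v=\mathbf e_j$ and $\eta=(1-2/\pi)^{-1}$. If $\sum_mb_m=0$, it sets $b_j=0$.
- Layer $\mathsf A_j$ has $v=\mathbf e_j$ and $\eta=1$. If $b=0$, it sets $a_j=0$ and keeps $b=0$.

Apply the following block of $3d-1$ layers, from left to right:
$$\mathsf S,\mathsf B_1,\ \mathsf S,\mathsf B_2,\ \dots,\ \mathsf S,\mathsf B_{d-1},\ \mathsf S,\ \mathsf A_1,\dots,\mathsf A_d.$$
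The product of the mean matrices is zero. By Hölder's inequality, the random matrix of the block has norm $O(n^{-1/2})$ in every $L^p$ with $p<\infty$. Repeat the block $r=\lfloor L/(3d-1)\rfloor$ times and set the remaining stepsizes to zero. Then (2) gives $f\le Cn^{-r}$. ∎

## D Auxiliary lemmas

**Lemma 3.** *Suppose $\xi_n$ converges in law to a nondegenerate Gaussian vector $\xi$, and $\mathbb P(\mathcal G_n)\to1$. There is $c>0$ such that, for all large $n$ and all polynomials $U$ of degree at most $L$,*
$$\mathbb E[\mathbf 1_{\mathcal G_n}U(\xi_n)^2]\ge c\|U\|^2.$$

**Proof.** Otherwise, along a subsequence, there are polynomials $U_n\to U$ of unit norm with $U_n(\xi_n)\to0$ in probability. But $U_n(\xi_n)$ converges in law to $U(\xi)$, which is almost surely nonzero. ∎

**Lemma 4.** *Let $t$ lie in the middle third of an interval $J$, and let $U,b$ be polynomials of degree at most $2L$. Then*
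$$\int_J\big(U(s)+b(s)|s-t|\big)^2ds\ge c\,|J|^2\int_Jb(s)^2ds.$$

**Proof.** By scaling, take $J=[0,1]$, and let $m^2$ denote the left side. The polynomials $U+b\cdot(s-t)$ and $U-b\cdot(s-t)$ have $L^2$ norm at most $m$ on $[2/3,1]$ and $[0,1/3]$, respectively. By equivalence of norms, both have norm at most $Cm$ on $[0,1]$, and so does their difference $2b\cdot(s-t)$.

On $[0,1/6]$ we have $|s-t|\ge1/6$, so $b$ has norm at most $Cm$ there. Equivalence of norms extends this bound to $[0,1]$. ∎
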